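# CONVERGENCE OF KL-PROXIMAL QUADRATIC TRANSPORT WITHOUT THE ŁOJASIEWICZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entropy-regularized quadratic optimal transport (OT) describes endpoint matching for interacting particles. The main convergence theorem of Constructive CytoBridge states that KL-proximal updates for this problem converge to a single KKT point, even when the objective is nonconvex. Its proof rests on the Łojasiewicz gradient inequality, a deep result of real-analytic geometry. We give a short, self-contained proof that avoids this inequality. If the iterates failed to converge, the implicit function theorem would produce an analytic arc of KKT points. Symmetry of the Hessian would then express a nonzero constant as a combination of logarithmic derivatives of rational functions. This is impossible because those derivatives vanish at infinity. The argument uses only textbook calculus and field theory, and it proves the full statement under a weaker step-size condition.

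## 1 INTRODUCTION

Constructive CytoBridge (CCB; Anonymous, 2026) reconstructs the dynamics of interacting cells from unpaired snapshots. Girsanov's formula and the chain rule for relative entropy split its action into endpoint and conditional-path costs. With the paths held fixed, the remaining task is an entropy-regularized quadratic OT problem, which CCB solves by KL-proximal updates. Proposition 2 of that paper identifies the fixed points of these updates and proves that the whole sequence converges. We take it as the main theorem, since the paper's other propositions follow by direct calculation.

A descent estimate shows that the steps tend to zero and that cluster points are stationary. However, a sequence with vanishing steps can drift forever along a continuum of stationary points. CCB excludes this through the convergence theorem of Bolte et al. (2018) and the Kurdyka–Łojasiewicz (KŁ) property of analytic functions. The difficulty of the proof lies in that property.

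Here we show that the objective has no such continuum, so no gradient inequality is needed. Our contributions are:

- We prove directly that an entropy-regularized quadratic OT problem has no analytic arc of KKT points, for arbitrary costs and any symmetric interaction matrix.
- We deduce all of CCB's Proposition 2 without the KŁ property, an abstract convergence theorem, or any lemma of that paper.

## 2 RELATED WORK AND PRELIMINARIES

### 2.1 Related Work

**Convergence of nonconvex descent methods.** The standard route to convergence of the whole sequence is the gradient inequality of Łojasiewicz (1965), adapted to algorithms by Absil et al. (2005) and Bolte et al. (2018). Recent analyses of Gromov–Wasserstein solvers (Liang & Yang, 2026) and entropic Bregman methods (Chen & So, 2026) also use the KŁ property or a scaled version of it. Proofs of the inequality rely on semianalytic and subanalytic geometry or on resolution of singularities; see Feehan (2017). Marks et al. (2026) bound the stationarity residual of a different, averaged scheme using the largest entry of the interaction matrix, and we use the same norm. Our final step is the classical argument for sequences with vanishing steps (Ostrowski, 1966). It requires an isolated cluster point, whose existence we prove.

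**Transcendence and critical points.** The closest work in strategy concerns Gaussian mixtures. Améndola & Rodriguez (2026) and Okuno (2026) prove finiteness results for their critical points, using the transcendence theorem of Ax (1971) to exclude arcs. Okuno credits this approach to earlier 2026 work of Wang.

We do not invoke Ax's theorem, but we borrow two devices from that subject and prove them where they are used. Identity (8) below is a form of Ax's Lie-derivative computation; see Pillay (2026) for an exposition and Blázquez-Sanz et al. (2021) for a geometric version. Summing logarithmic derivatives over conjugates is standard in Liouville's theory of integration (Rosenlicht, 1972). Our own observation is that symmetry of the Hessian supplies the required relation explicitly, with the tangent vector of the arc as its coefficients. Positivity of the plan then makes the relation contradictory.

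### 2.2 Quadratic OT and the KL-Proximal Update

Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be strictly positive probability vectors. Write $\mathcal U$ for the set of nonnegative matrices with marginals $a,b$, and $\mathcal U_+$ for its strictly positive elements. We regard matrices as vectors in $\mathbb R^N$, $N=nm$, indexed by $e=(i,j)$. Logarithms act entrywise and $\|\cdot\|$ is the Euclidean norm.

Fix $c\in\mathbb R^N$, a symmetric matrix $Q\in\mathbb R^{N\times N}$, and $\varepsilon,\gamma>0$. In the notation of CCB, $\varepsilon=2\nu$ and $\gamma=\tau^{-1}$. With $\mathrm{KL}(P\mid R)=\sum_eP_e\log(P_e/R_e)$, the objective is

$$F(P)=\langle c,P\rangle-\tfrac12\langle P,QP\rangle+\varepsilon\,\mathrm{KL}(P\mid a\otimes b).\tag{1}$$

The update of $R\in\mathcal U_+$ is

$$R^+=\operatorname*{arg\,min}_{P\in\mathcal U}\big\{\langle c-QR,P\rangle+\varepsilon\,\mathrm{KL}(P\mid a\otimes b)+\gamma\,\mathrm{KL}(P\mid R)\big\}.\tag{2}$$

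As in CCB's theorem, the iteration $P^{(r+1)}=(P^{(r)})^+$ is exact and starts from any $P^{(0)}\in\mathcal U_+$.

Let $\Pi$ be the orthogonal projection onto the matrices with zero row and column sums. Its kernel consists of the matrices $(\alpha_i+\beta_j)_{ij}$, which include the constant matrices and $\log(a\otimes b)$. The KKT conditions at $P\in\mathcal U_+$ therefore read

$$G(P):=\Pi\nabla F(P)=\Pi(c-QP+\varepsilon\log P)=0.\tag{3}$$

We write $Z=\{P\in\mathcal U_+:G(P)=0\}$.

### 2.3 Textbook Tools

Besides elementary calculus and convexity, we use the following facts.

- Pinsker's inequality: $\mathrm{KL}(P\mid R)\ge\frac12\|P-R\|_1^2$ for probability vectors.
- A nonzero analytic function on a ball vanishes to finite order at each point. Near a zero where its gradient is nonzero, its zero set is an analytic hypersurface.
- A transcendental element of a field extension belongs to a transcendence basis. In characteristic zero, a derivation extends uniquely to every algebraic extension. An element of a finite Galois extension that is fixed by the Galois group lies in the base field (Lang, 2002, Chapters VI and VIII).

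## 3 CONVERGENCE OF THE KL-PROXIMAL UPDATE

Let $\|Q\|_{\max}=\max_{e,f}|Q_{ef}|$.

**Theorem 1 (Convergence to a single KKT point).**

1. For every $\gamma>0$, a plan $P\in\mathcal U_+$ satisfies $P^+=P$ exactly when $P\in Z$.
2. If $\gamma>\|Q\|_{\max}$, then $P^{(r)}$ converges to a point of $Z$.
3. If $F$ is convex on $\mathcal U$, then every point of $Z$ minimizes $F$ over $\mathcal U$.

CCB's Proposition 2 assumes $\gamma>\|Q\|_{\mathrm{op}}$. Since $\|Q\|_{\max}\le\|Q\|_{\mathrm{op}}$, Theorem 1 contains it. The proof has three steps.

### 3.1 Cluster Points Are KKT Points

In logarithmic coordinates, the update is an explicit step along $-G$.

**Proposition 1 (Update identity and vanishing steps).** For $R\in\mathcal U_+$, the update $R^+$ is the unique point of $\mathcal U_+$ satisfying

$$(\varepsilon+\gamma)\,\Pi(\log R^+-\log R)=-G(R).\tag{4}$$

If $\gamma>\|Q\|_{\max}$, then $P^{(r+1)}-P^{(r)}\to0$ and every cluster point of the iterates lies in $Z$.

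See Appendix A.1 for the proof.

### 3.2 An Isolated Point or an Arc

By an *arc* we mean a real-analytic map $p(t)$, defined for $t$ near $0$, with $p'(0)\ne0$.

**Proposition 2 (Dichotomy).** If a nonempty set $S\subset Z$ has no isolated point, then $Z$ contains an arc.

Appendix A.2 proves this by taking a manifold of least dimension that contains a piece of $S$.

### 3.3 Exclusion of Arcs

The last step uses the specific form of the objective: its Hessian is rational and symmetric, while its gradient contains logarithms.

**Proposition 3 (No stationary arcs).** The set $Z$ contains no arc.

The proof is in Appendix A.3. By Propositions 1–3, some cluster point is isolated among the cluster points. Since the steps vanish, the iterates eventually cannot leave its neighborhood. Appendix A.4 gives the details.

## 4 COMPARISON WITH THE EXISTING PROOF

Table 1 compares our argument with that of CCB, the only earlier proof of the statement known to us. The main saving is in the last row. A KŁ argument can be written briefly once the gradient inequality is granted, but a complete version must also prove that inequality in arbitrary dimension. Appendices A.2 and A.3 replace both the inequality and the convergence theorem built on it. Compared with applying Ax's theorem, they also avoid the curve selection lemma, Zariski closures and transcendence-degree estimates.

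Table 1: Ingredients of the two proofs.

| Task | CCB, Appendices A.4–A.5 | This paper |
|---|---|---|
| Fixed points | Comparison of two multiplier systems | Identity (4) |
| Uniform positivity | Recursion for logarithmic cross-ratios | Identity (4) and one inner product |
| Descent | Spectral norm | Largest entry |
| Subgradient error bound | Required | Not required |
| A single limit | Abstract KŁ theorem and Łojasiewicz inequality, both cited | Propositions 2 and 3, both proved |

## 5 CONCLUSION AND LIMITATIONS

KL-proximal quadratic transport converges because its steps vanish and every nonempty set of positive KKT points has an isolated point. The second fact concerns only the objective. It therefore gives convergence of any sequence of plans whose steps vanish and whose cluster points lie in $Z$.

Our argument is qualitative and relies on the form of (1), whereas the KŁ method covers general analytic objectives. That method also shows that the step lengths are summable. This is not part of CCB's Proposition 2, and we do not recover it. Like the original result, Theorem 1 does not cover sparse pruning or changing conditional paths.

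## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-verified.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

Anonymous. Constructive CytoBridge: Simulation-free stochastic control of interacting particles. Under review at ICLR 2027, 2026.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

D. Blázquez-Sanz, G. Casale, J. Freitag, and J. Nagloo. A differential approach to Ax–Schanuel, I. arXiv:2102.03384, 2021.

J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM Journal on Optimization*, 28(3):2131–2151, 2018.

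H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

P. M. N. Feehan. Resolution of singularities and geometric proofs of the Łojasiewicz inequalities. arXiv:1708.09775, 2017.

S. Lang. *Algebra*. Springer, revised third edition, 2002.

L. Liang and L. Yang. A provably convergent and practical algorithm for Gromov–Wasserstein optimal transport. arXiv:2605.04175, 2026.

S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

J. Marks, G. Rioux, and R. Passeggeri. Averaged mirror descent and dual gradient methods: Convergent algorithms for entropic Gromov–Wasserstein problems. arXiv:2609.31848, 2026.

J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

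A. M. Ostrowski. *Solution of Equations and Systems of Equations*. Academic Press, second edition, 1966.

A. Pillay. Notes on Lie derivatives, algebraic D-varieties, and Ax's theorem. arXiv:2605.12670, 2026.

M. Rosenlicht. Integration in finite terms. *American Mathematical Monthly*, 79(9):963–972, 1972.

## A DERIVATIONS AND TECHNICAL DETAILS

### A.1 Proof of Proposition 1

**Update identity.** The objective in (2) is continuous and strictly convex on $\mathcal U$, so it has a unique minimizer. At a plan with a zero entry, moving a fraction $s$ of the way toward $a\otimes b$ changes this objective by $\kappa s\log s+O(s)$ with $\kappa>0$. This is negative for small $s>0$. The minimizer is therefore positive, and it is the unique point of $\mathcal U_+$ at which the projected gradient vanishes. That condition is (4).

**Uniform positivity.** Put $u_r=\Pi\log P^{(r)}$. By (4),

$$(\varepsilon+\gamma)u_{r+1}=\gamma u_r-\Pi(c-QP^{(r)}).$$

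Induction gives $\|u_r\|\le B:=\max\{\|u_0\|,\ \varepsilon^{-1}\max_{P\in\mathcal U}\|c-QP\|\}$. For $P=P^{(r)}$, the difference $P-a\otimes b$ is fixed by $\Pi$, so

$$\sum_{i,j}a_ib_j\log\frac1{P_{ij}}=\langle P-a\otimes b,u_r\rangle-\langle P,\log P\rangle\le2B+\log N.$$

Every term on the left is nonnegative. Hence the entries of all iterates have a common positive lower bound.

**Vanishing steps.** Let $\Delta=R^+-R$. Comparing $R^+$ with $R$ in (2), expanding the quadratic part of $F$, and applying Pinsker's inequality gives

$$F(R)-F(R^+)\ge\gamma\,\mathrm{KL}(R^+\mid R)+\tfrac12\langle\Delta,Q\Delta\rangle\ge\tfrac12\big(\gamma-\|Q\|_{\max}\big)\|\Delta\|_1^2.\tag{5}$$

Since $F$ is bounded on $\mathcal U$, the steps tend to zero. Uniform positivity and (4) then give $G(P^{(r)})\to0$. Every cluster point is thus positive and satisfies $G=0$. □

### A.2 Proof of Proposition 2

We lower the dimension using a derivative of suitable order, as in the usual proof of Sard's theorem (Milnor, 1965).

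Consider the embedded analytic submanifolds $M\subset\mathcal U_+$ for which some open set $O\subset\mathbb R^N$ satisfies

$$\emptyset\ne S\cap O\subset M.$$

The manifold $\mathcal U_+$ is one of them. Choose one of least dimension $d$. Then $d\ge1$, because $S$ has no isolated point. After shrinking $M$ and $O$, we may assume that $M$ is a single coordinate ball.

Suppose that a component $g$ of $G$ is not identically zero on $M$. Among the points of $S\cap O$, choose a point $x$ at which $g|_M$ has the least order of vanishing $k$. Then $1\le k<\infty$. Some partial derivative $h$ of $g|_M$ of order $k-1$ has nonzero gradient at $x$, and $h$ vanishes on all of $S\cap O$ by the choice of $k$. Near $x$, the set $\{h=0\}$ is an analytic submanifold of dimension $d-1$ that contains every nearby point of $S$. This contradicts the choice of $d$.

Therefore $M\subset Z$, and a coordinate line of $M$ is the required arc. □

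### A.3 Proof of Proposition 3

Suppose that $p(t)$ is an arc in $Z$, and put $v=p'(0)\ne0$. Through their Taylor series, we regard the entries $p_e$ as nonzero elements of the field $K=\mathbb R((t))$ of formal Laurent series.

A *derivation* is an $\mathbb R$-linear map $\delta:K\to K$ obeying the product rule; no continuity is assumed. One example is $D=d/dt$. Derivations form a $K$-vector space closed under the commutator $[D,\delta]=D\delta-\delta D$. They act entrywise on $K^N$, kill real vectors, and commute with real matrices. Applying $\delta$ to $\Pi(p-a\otimes b)=p-a\otimes b$ gives $\Pi\,\delta p=\delta p$. In particular, $\Pi v=v$.

**Step 1: A relation valid for every derivation.** Extend $\langle\cdot,\cdot\rangle$ bilinearly to $K^N$, and define

$$H=\varepsilon\operatorname{diag}(1/p_e)-Q,\qquad\omega(\delta)=\Pi H\,\delta p.\tag{6}$$

The map $\omega$ is $K$-linear. Differentiating $G(p(t))=0$ gives $\omega(D)=0$. Since $H$ and $\Pi$ are symmetric, every derivation $\delta$ satisfies

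$$\langle Dp,\omega(\delta)\rangle=\langle Dp,H\delta p\rangle=\langle\omega(D),\delta p\rangle=0.\tag{7}$$

The quotient rule gives $D(\delta y/y)-\delta(Dy/y)=([D,\delta]y)/y$ for nonzero $y\in K$. Applying this to each $p_e$ yields

$$\omega([D,\delta])=D\,\omega(\delta)-\delta\,\omega(D)=D\,\omega(\delta).\tag{8}$$

The image of $\omega$ is therefore closed under $D$, so (7) implies

$$\langle Dp,D^k\omega(\delta)\rangle=0\qquad\text{for all }k\ge0.$$

If $\omega(\delta)$ has no pole, setting $t=0$ shows that $v$ is orthogonal to each of its Taylor coefficients. Thus $\langle v,\omega(\delta)\rangle=0$. The same holds for every $\delta$, since multiplying $\delta$ by a power of $t$ clears the poles. With $z=\varepsilon^{-1}\langle v,Qp\rangle\in K$, this relation reads

$$\sum_ev_e\,\frac{\delta p_e}{p_e}=\delta z\qquad\text{for every derivation }\delta.\tag{9}$$

**Step 2: Differentiation with respect to $z$.** Taking $\delta=D$ and $t=0$ in (9) gives

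$$z'(0)=\sum_e\frac{v_e^2}{p_e(0)}>0.$$

The powers of $z-z(0)$ therefore have distinct orders in $t$, so $z$ is transcendental over $\mathbb R$. Complete $z$ to a transcendence basis of $K/\mathbb R$, and let $E$ be the field generated over $\mathbb R$ by the other basis elements. Then $K$ is algebraic over the rational function field $E(z)$. The derivation $\partial=d/dz$ of $E(z)$ extends uniquely, and hence compatibly, to every field between $E(z)$ and an algebraic closure $\overline K$. Taking $\delta=\partial$ in (9) gives

$$\sum_ev_e\,\frac{\partial p_e}{p_e}=1.\tag{10}$$

**Step 3: Summation over conjugates.** Let $L\subset\overline K$ be a finite Galois extension of $E(z)$ containing all the $p_e$. Each $\sigma$ in its Galois group commutes with $\partial$, because $\sigma^{-1}\partial\sigma$ is also an extension of $d/dz$ to $L$. Apply every $\sigma$ to (10) and add the results:

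$$\sum_ev_e\,\frac{\partial q_e}{q_e}=[L:E(z)],\qquad q_e:=\prod_\sigma\sigma(p_e)\in E(z)\setminus\{0\}.$$

For $q=f/g$ with nonzero $f,g\in E[z]$, the logarithmic derivative $\partial q/q=\partial f/f-\partial g/g$ is a proper fraction: its numerator has smaller degree than its denominator. The left side is thus a proper fraction, whereas the right side is a positive integer. This is a contradiction. □

### A.4 Proof of Theorem 1

**Fixed points.** Equation (4) characterizes $R^+$, and it holds with $R^+=R$ exactly when $G(R)=0$.

**Convergence.** The set $S$ of cluster points is nonempty by compactness, and $S\subset Z$ by Proposition 1. By Propositions 2 and 3, $S$ has an isolated point $P^\star$. Choose $\rho>0$ so that no other cluster point lies in the closed ball of radius $2\rho$ about $P^\star$.

The compact shell $\rho\le\|P-P^\star\|\le2\rho$ contains no cluster point. From some index on, the iterates therefore avoid this shell and move by less than $\rho$ per step. One of these iterates lies within distance $\rho$ of $P^\star$, and no later iterate can cross the shell. Hence $S=\{P^\star\}$, and compactness gives $P^{(r)}\to P^\star$.

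**Global optimality.** If $F$ is convex on $\mathcal U$ and $P^\star\in Z$, then every $P\in\mathcal U$ satisfies

$$F(P)-F(P^\star)\ge\langle\nabla F(P^\star),P-P^\star\rangle=\langle G(P^\star),P-P^\star\rangle=0.\qquad\square$$
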